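# Semi-parametric Bayesian inference without Donsker conditions: the price of using the data twice

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-step Bayesian procedures insert a fitted nuisance function into a Neyman orthogonal score and then apply the Bayesian bootstrap. Existing guarantees rely on a Donsker or entropy condition, or on a separate sample. We show that when the nuisance function is drawn from a posterior distribution, contraction of that posterior is enough, whatever the prior. The error caused by reusing the data is governed by the usual second-order bias and the *cube* of the contraction rate.

For the average treatment effect, let the propensity score have error $\delta$ and let the outcome posterior contract at rate $\varepsilon$ in $L^q$, $q\ge2$. The Bayesian/frequentist duality then holds whenever $\delta\varepsilon+\varepsilon^{\min(q,3)}=o(n^{-1/2})$. For $q\ge3$ the threshold for the outcome model is $n^{-1/6}$, which corresponds to Hölder smoothness $d/4$ in place of the Donsker value $d/2$.

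The cubic term cannot be removed. Over all procedures that use the data and $J$ posterior draws, the minimax error is $n^{-1/2}+\delta\varepsilon+\min\{\delta,\varepsilon^{\min(q,3)}\}$, up to a factor $\log(eJ)$ in the last term. A piecewise linear prior exhibits the threshold $d/4$ at a fixed regression function.

## 1 Introduction

Let a targeted parameter $\theta_0\in\mathbb R^p$ and a nuisance function $h_0$ satisfy
$$E_P\{m(O;\theta_0,h_0)\}=0,$$
where $P$ generates the observations $O_1,\dots,O_n$. A two-step Bayesian analysis first obtains a fit $\tilde h$ of $h_0$. It then samples $\theta$ by solving
$$\sum_{i=1}^n w_{in}\,m(O_i;\theta,\tilde h)=0,\qquad (w_{1n},\dots,w_{nn})\sim\mathrm{Dir}(1,\dots,1).$$
Sabbagh and Stephens (2026) show that the resulting credible intervals have nominal asymptotic coverage if $m$ is Neyman orthogonal, its bias is $o(n^{-1/2})$, and the scores form a Donsker class. The last condition is there because the same observations are used in both steps. They identify its relaxation as the next problem, and point to cross-fitting.

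The same obstacle appears throughout Bayesian causal inference. The Gaussian process results of Ray and van der Vaart (2020) require the outcome regression on $[0,1]^d$ to have smoothness above $d/2$. The one-step posterior of Yiu et al. (2025) requires the empirical process to be uniformly small over the set where the posterior concentrates, and Schmidt and Wikle (2026) impose an entropy condition. On a set of radius $\varepsilon$ with the usual entropy $n\varepsilon^2$, such arguments give an error of order $\varepsilon^2$, so they stop at the rate $n^{-1/4}$.

The available alternatives change the procedure or restrict the learner. Breunig et al. (2025a,b) subtract a bias estimate built from pilot estimators. Sert et al. (2025) and Lin and Han (2026) use the cross-fitting of Chernozhukov et al. (2018). Chen et al. (2022) avoid splitting for learners with leave-one-out stability of order $o(n^{-1/2})$.

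We determine when the unmodified procedure is valid if the first step is itself Bayesian. The prior is arbitrary, and the results apply at every true distribution at which the posterior contracts. For the average treatment effect, with propensity error $\delta$ and uniform outcome error $\varepsilon$, the best attainable errors are as follows.

| Source of the outcome fit | Minimax error |
|---|---|
| Arbitrary learner, same sample | $n^{-1/2}+\min(\delta,\varepsilon)$ |
| Posterior draw, arbitrary prior, same sample | $n^{-1/2}+\delta\varepsilon+\min(\delta,\varepsilon^3)$ |
| Arbitrary learner, independent sample | $n^{-1/2}+\delta\varepsilon$ |

The last row is the known structure-agnostic rate (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024). The middle row is our main result. Section 3 treats general scores, and Section 4 gives the matching bounds for the treatment effect.

The upper bounds start from the case-deletion identity of Bayesian cross-validation (Gelfand et al., 1992). They also use an idea from differential privacy: a posterior draw reveals little about any one observation (Wang et al., 2015), and this limits overfitting (Dwork et al., 2015; Jung et al., 2020). That idea alone leads to $\varepsilon^2$, as do localized PAC-Bayesian bounds (Catoni, 2007). The new points are the cancellation of this second-order term under orthogonality, and the proof that the third-order term is intrinsic.

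## 2 Two-step Posteriors

### 2.1 Notation

The observations are i.i.d. with law $P$. We write $Pg=\int g\,dP$, $P_n=n^{-1}\sum_i\delta_{O_i}$ and $P_n^w=\sum_iw_{in}\delta_{O_i}$. The weights are independent of the data and of the nuisance fits. The symbols $E$, $\mathrm{pr}$, $o_P$ and $O_P$ refer to all sources of randomness together. The sample without $O_i$ is $O_{-i}$. Constants $c,C$ may change from line to line, and never depend on $n$ or on the prior. All families of functions are jointly measurable.

### 2.2 Posterior Distribution of the Nuisance Parameter

Let $L_h(o)>0$ be a working likelihood and $\Pi$ a prior, which may depend on $n$. We assume that the posterior
$$\Pi(dh\mid O_{1:n})\propto\prod_{i=1}^nL_h(O_i)\,\Pi(dh)$$
is well defined, and write $\tilde h$ for a draw from it. Fitting several nuisance models separately corresponds to a product prior and a product likelihood.

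Let $\hat\theta_n$ and $\hat\theta_{n,BB}$ solve $P_nm(\cdot\,;\theta,\tilde h)=0$ and $P_n^wm(\cdot\,;\theta,\tilde h)=0$. The *plug-in posterior* is the law of $\hat\theta_{n,BB}$ given the data and $\tilde h$. The *cut posterior* is its law given the data alone. The one-step posterior of Yiu et al. (2025) is a cut posterior for a score of the form $\theta-B(O;h)$.

### 2.3 Localization

Suppose that $\Pi(H_n\mid O_{1:n})\to1$ in probability for non-random sets $H_n$. The posterior conditioned on $H_n$ is itself a posterior, namely that of the prior restricted to $H_n$. Draws from the two can be coupled to agree with probability tending to one. In proving statements about convergence in probability, we may therefore assume that $\Pi(H_n)=1$.

## 3 Arbitrary Priors

### 3.1 Motivation

Put $m_0=m(\cdot\,;\theta_0,h_0)$ and $d_h=m(\cdot\,;\theta_0,h)-m_0$. A Donsker condition controls $(P_n-P)d_h$ for all $h$ near $h_0$, including an $h$ chosen adversarially after seeing the data. We need control only at $\tilde h$. This raises two questions:

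1. How large can $P_nd_{\tilde h}$ be, if nothing is known about the prior except that its posterior contracts?
2. When it is too large, can it be corrected using the posterior sample?

### 3.2 Neyman orthogonality

Let $s_h=L_h/L_{h_0}-1$ and $dP_h=(1+s_h)\,dP$. We call the working likelihood *correctly specified* if every $P_h$ is a probability measure. This includes correctly specified conditional likelihoods. Define
$$R(h,h')=P_{h'}\{m(\cdot\,;\theta_0,h)-m(\cdot\,;\theta_0,h')\}.$$
This is the bias from inserting $h$ when the data come from $P_{h'}$. Neyman orthogonality states that $t\mapsto R\{h_0+t(h-h_0),h_0\}$ has derivative zero at $t=0$. For a doubly robust score $\theta-B(O;h)$, the remainder $R(h,h')$ is bounded by the product of the errors in the two components of $h$.

Expanding the definitions gives
$$P(d_hs_{h'})=R(h,h')-R(h_0,h')-R(h,h_0).\tag{1}$$
Thus the inner product between a change in the score and a change in the likelihood is no larger in order than the bias of the score.

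### 3.3 Problem formulation and assumptions

**Assumption 1.** There are non-random sets $H_n\ni h_0$ with $\Pi(H_n\mid O_{1:n})\to1$ in probability.

**Assumption 2.** There is a function $K\ge1$ with $\kappa=PK^2<\infty$ such that $K^{-1}\le L_h/L_{h_0}\le K$ for all $h\in H_n$ and all $n$.

Define $\|g\|_{K,q}=\{P(K^2|g|^q)\}^{1/q}$, and set
$$\varepsilon_{q,n}=\sup_{h\in H_n}\max(\|s_h\|_{K,q},\|d_h\|_{K,q}),$$
$$\rho_{0,n}=\sup_{h\in H_n}|R(h,h_0)|,\qquad \rho_n=\sup_{h,h'\in H_n}|R(h,h')|.$$
For binary regression with probabilities bounded away from 0 and 1, $K$ is constant. For Gaussian regression with bounded means, one can take $K=e^{C(1+|y|)}$. In both cases, if the score is Lipschitz in $h(x)$ with a constant polynomial in $|y|$, then $\varepsilon_{q,n}$ is at most a constant times the ordinary $L^q$ radius of $H_n$.

**Assumption 3.** We have $\varepsilon_{2,n}\to0$, and one of the following holds:

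(a) $\rho_{0,n}+\varepsilon_{2,n}^2=o(n^{-1/2})$;

(b) the likelihood is correctly specified and $\rho_n+\varepsilon_{3,n}^3=o(n^{-1/2})$.

**Assumption 4.** The roots $\hat\theta_n$ and $\hat\theta_{n,BB}$ converge in probability to $\theta_0$, and $P|m_0|^2<\infty$. The score has a continuous $\theta$-derivative $\dot m$ near $\theta_0$, and $M_{\theta_0}=P\dot m(\cdot\,;\theta_0,h_0)$ exists and is invertible. Finally,
$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}\sup_{h\in H_n}\Big\|\sup_{|\theta-\theta_0|\le\eta}|\dot m(\cdot\,;\theta,h)-\dot m(\cdot\,;\theta_0,h_0)|\Big\|_{K,1}=0.$$

None of these assumptions involves entropy, prior mass, or a supremum over $h$ of an empirical process.

### 3.4 Asymptotic Properties

Let $\langle\cdot\rangle_i$ denote integration over $h$ with respect to $\Pi(dh\mid O_{-i})$, and put
$$r_{i,h}(o)=L_h(o)/\langle L(o)\rangle_i.$$
The first lemma allows different laws for the observations, so that we can later condition on covariates.

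**Lemma 1.** *Let $O_1,\dots,O_n$ be independent with laws $Q_1,\dots,Q_n$.*

*(i) Given $O_{-i}$, the draw $\tilde h$ has density $h\mapsto Q_ir_{i,h}$ with respect to $\Pi(\cdot\mid O_{-i})$. Given $(\tilde h,O_{-i})$, the observation $O_i$ has density $r_{i,\tilde h}/Q_ir_{i,\tilde h}$ with respect to $Q_i$.*

*(ii) Let $D_i$ be a square-integrable real function of $(\tilde h,O_i)$, and let $b_i=E(D_i\mid\tilde h,O_{-i})$. Then*
$$E\Big|\sum_iD_i\Big|\le\Big(\sum_iED_i^2\Big)^{1/2}+\sum_iE|b_i|.$$

*Proof.* Bayes' formula gives $\Pi(dh\mid O_{1:n})=r_{i,h}(O_i)\Pi(dh\mid O_{-i})$. Given $O_{-i}$, the pair $(\tilde h,O_i)$ therefore has law $r_{i,h}(o)\Pi(dh\mid O_{-i})Q_i(do)$. This proves (i).

For (ii), let $\mathcal F_i=\sigma(\tilde h,O_1,\dots,O_i)$. The variables $D_i-E(D_i\mid\mathcal F_{i-1})$ are martingale differences with variances at most $ED_i^2$. Moreover, $E(D_i\mid\mathcal F_{i-1})=E(b_i\mid\mathcal F_{i-1})$, whose absolute value has mean at most $E|b_i|$. ∎

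**Theorem 1.** *Suppose that Assumption 2 holds and $\Pi(H_n)=1$. For every $n$, with $C$ depending only on $\kappa$ and $p$,*
$$EP_n|d_{\tilde h}|^2\le C\varepsilon_{2,n}^2,\qquad E|P_nd_{\tilde h}|\le C\big(n^{-1/2}\varepsilon_{2,n}+\rho_{0,n}+\varepsilon_{2,n}^2\big).$$
*If the likelihood is correctly specified, then also*
$$E|P_nd_{\tilde h}|\le C\big(n^{-1/2}\varepsilon_{2,n}+\rho_n+\varepsilon_{3,n}^3\big).$$

*Proof.* It suffices to treat one coordinate of the score. Fix $i$, and write $\bar s=\langle s\rangle_i$ and $r=r_{i,h}=(1+s_h)/(1+\bar s)$. Then $K^{-2}\le r\le K^2$, so $Pr\ge1/\kappa$ by Jensen's inequality. By Lemma 1(i), every non-negative family $g_h$ satisfies
$$E\{g_{\tilde h}(O_i)\mid\tilde h,O_{-i}\}\le\kappa P(K^2g_{\tilde h}).\tag{2}$$
This proves the first inequality.

Let $d_h^\circ=d_h-Pd_h$. We have $|Pd_h|\le\rho_{0,n}\le\rho_n$ and $\|d_h^\circ\|_{K,q}\le(1+\kappa)\varepsilon_{q,n}$. Apply Lemma 1(ii) to $D_i=d^\circ_{\tilde h}(O_i)$. By (2), $ED_i^2\le C\varepsilon_{2,n}^2$. Since $Pd_h^\circ=0$, at $h=\tilde h$ we have
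$$|b_i|\le\kappa\,|P\{d_h^\circ(r-1)\}|,$$
where
$$r-1=\frac{s_h-\bar s}{1+\bar s}=(s_h-\bar s)-\frac{\bar s(s_h-\bar s)}{1+\bar s}.\tag{3}$$
Note that $(1+\bar s)^{-1}\le K$ and, by convexity, $\|\bar s\|_{K,q}\le\varepsilon_{q,n}$. The first form in (3) and the Cauchy–Schwarz inequality give $|b_i|\le C\varepsilon_{2,n}^2$. This proves the second inequality.

Under correct specification, $P(s_h-\bar s)=0$. Averaging (1) over $h'$ then gives
$$|P\{d_h^\circ(s_h-\bar s)\}|=|P\{d_h(s_h-\bar s)\}|\le6\rho_n.$$
By Hölder's inequality, the last term of (3) contributes at most $C\varepsilon_{3,n}^3$. Hence $|b_i|\le C(\rho_n+\varepsilon_{3,n}^3)$. ∎

Let $\theta_n^*=\theta_0-M_{\theta_0}^{-1}P_nm_0$ and $\Sigma=M_{\theta_0}^{-1}P(m_0m_0^\top)M_{\theta_0}^{-\top}$. We say that *the duality holds* if:

- $\sqrt n(\hat\theta_n-\theta_n^*)=o_P(1)$; and
- under both the plug-in and the cut posterior, the law of $\sqrt n(\hat\theta_{n,BB}-\theta_n^*)$ converges weakly in probability to $\mathcal N(0,\Sigma)$.

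Since $\sqrt n(\theta_n^*-\theta_0)$ has the same limit, equal-tailed credible intervals then have nominal asymptotic coverage for every coordinate with positive variance.

**Theorem 2.** *Under Assumptions 1–4, the duality holds.*

*Proof.* Localize to $H_n$. Theorem 1 gives $\sqrt nP_nd_{\tilde h}=o_P(1)$ and $P_n|d_{\tilde h}|^2=o_P(1)$. The Dirichlet covariance formula gives
$$E\{n|(P_n^w-P_n)d_{\tilde h}|^2\mid O_{1:n},\tilde h\}\le P_n|d_{\tilde h}|^2.\tag{4}$$
Therefore $P_n^wm(\cdot\,;\theta_0,\tilde h)=P_n^wm_0+o_P(n^{-1/2})$.

With probability tending to one,
$$0=P_n^wm(\cdot\,;\theta_0,\tilde h)+M_n(\hat\theta_{n,BB}-\theta_0),$$
where $M_n$ averages $P_n^w\dot m(\cdot\,;\theta,\tilde h)$ over the segment from $\theta_0$ to $\hat\theta_{n,BB}$. Apply (2) to the inner supremum in Assumption 4. With consistency of the root and $Ew_{in}=1/n$, this gives $M_n-P_n^w\dot m(\cdot\,;\theta_0,h_0)=o_P(1)$. Representing the weights as normalized exponentials and using the law of large numbers, we get $M_n\to M_{\theta_0}$ in probability. Consequently
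$$\sqrt n(\hat\theta_{n,BB}-\theta_n^*)=-M_{\theta_0}^{-1}\sqrt n(P_n^w-P_n)m_0+o_P(1).$$
The same argument with equal weights gives $\sqrt n(\hat\theta_n-\theta_n^*)=o_P(1)$.

For the fixed square-integrable function $m_0$, the conditional law of $\sqrt n(P_n^w-P_n)m_0$ converges weakly to $\mathcal N\{0,P(m_0m_0^\top)\}$ almost surely (Præstgaard and Wellner, 1993). By Markov's inequality, the remainder is negligible under either conditioning. ∎

The theorem justifies the following form of the algorithm of Sabbagh and Stephens (2026).

**Algorithm 1.**

1. Run one posterior sampler for $h$ on the full sample.
2. For each replicate, take a draw $\tilde h$, either a fresh one or the same one throughout.
3. Draw Dirichlet weights and solve $P_n^wm(\cdot\,;\theta,\tilde h)=0$.

## 4 The Average Treatment Effect

### 4.1 Problem formulation and assumptions

Let $O=(X,Z,Y)$ with $Z$ binary. Write $e_0(x)=\mathrm{pr}(Z=1\mid X=x)$ and $\mu_0(z,x)=E(Y\mid Z=z,X=x)$. The target is $\theta_0=E\{\mu_0(1,X)-\mu_0(0,X)\}$, and the score is $\theta-B(O;\mu,e)$, where
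$$B(O;\mu,e)=\mu(1,X)-\mu(0,X)+\gamma_e\{Y-\mu(Z,X)\},\qquad\gamma_e=\frac Z{e(X)}-\frac{1-Z}{1-e(X)}.$$
With $B_0=B(\cdot\,;\mu_0,e_0)$, we have $\theta_n^*=P_nB_0$, and $\Sigma$ is the semi-parametric efficiency bound. In this model, correct specification is unnecessary and the cubic condition concerns only the outcome regression.

**Assumption 5.** We have $c\le e_0\le1-c$, and $\mu_0$ takes values in a compact interval $I$. The residual $U=Y-\mu_0(Z,X)$ satisfies $E(e^{tU}\mid X,Z)\le e^{\sigma^2t^2/2}$ for all real $t$. For $I$-valued $\mu$, the working likelihood satisfies
$$\log\frac{L_\mu(o)}{L_{\mu_0}(o)}=\int_{\mu_0(z,x)}^{\mu(z,x)}\frac{y-v}{V(v)}\,dv,\qquad\inf_IV>0.$$

This covers the Bernoulli likelihood with any link. It also covers the Gaussian likelihood with a fixed working variance, even if the errors are non-Gaussian or heteroscedastic.

**Assumption 6.** The fit $\hat e$ is any function of $(X_i,Z_i)_{i\le n}$ and independent randomization, with values in $[c,1-c]$. It satisfies $P_n(\hat e-e_0)^2=O_P(\delta_n^2)$, where $\delta_n\to0$.

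Put $F_\mu(x)=\sum_{z=0}^1|\mu(z,x)-\mu_0(z,x)|$.

**Assumption 7.** For some $q\in[2,\infty]$ and $\varepsilon_n\to0$, the posterior probability of
$$H_n=\{\mu:\ \mu\text{ is }I\text{-valued},\ \|F_\mu\|_q\le\varepsilon_n\}$$
tends to one in probability. The norm is taken either under the law of $X$ or under the empirical law of $X_1,\dots,X_n$. In the second case the prior may depend on $X_1,\dots,X_n$.

### 4.2 Asymptotic Properties

Let $\tilde\mu$ be a posterior draw, $f=\tilde\mu-\mu_0$ and $\tilde F=F_{\tilde\mu}$. Direct calculation gives
$$B(O;\tilde\mu,\hat e)-B_0=D+(\gamma_{\hat e}-\gamma_{e_0})U-(\gamma_{\hat e}-\gamma_{e_0})f(Z,X),\tag{5}$$
where
$$D=-\{Z-e_0(X)\}\Big\{\frac{f(1,X)}{e_0(X)}+\frac{f(0,X)}{1-e_0(X)}\Big\}.$$
If $\tilde\mu$ were independent of the data, $P_nD$ would have mean zero. The next lemma shows that conditioning on a posterior draw changes the propensity score only at second order.

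**Lemma 2.** *Under Assumption 5, let $\Pi$ be any prior on $I$-valued functions, possibly depending on the covariates. Then*
$$|\mathrm{pr}(Z_i=1\mid\tilde\mu,X_i,O_{-i})-e_0(X_i)|\le C\{\tilde F(X_i)^2+\langle F(X_i)^2\rangle_i\}.\tag{6}$$
*Moreover, for every $s>0$,*
$$C^{-1}E\langle F(X_i)^s\rangle_i\le E\tilde F(X_i)^s\le CE\langle F(X_i)^s\rangle_i.\tag{7}$$

*Proof.* Condition on all the covariates, and let $Q_i$ be the law of $O_i$ given $X_i$. Fix $O_{-i}$ and $z\in\{0,1\}$, and let $E_z$ denote integration under $Q_i$ given $Z_i=z$. By Assumption 5,
$$\ell_\mu:=\log(L_\mu/L_{\mu_0})=A_\mu U-G_\mu,\qquad|A_\mu|\le CF_\mu(X_i),\quad0\le G_\mu\le CF_\mu(X_i)^2,$$
where $A_\mu$ and $G_\mu$ do not involve $Y_i$.

Put $c_z=E_zr_{i,\mu}$ and $t=F_\mu(X_i)^2+\langle F(X_i)^2\rangle_i$. Both $t$ and $A_\mu$ are bounded. Since $\langle e^\ell\rangle_i\ge e^{\langle\ell\rangle_i}$,
$$c_z\le E_ze^{\ell_\mu-\langle\ell\rangle_i}\le\exp\{\sigma^2(A_\mu-\langle A\rangle_i)^2/2+\langle G\rangle_i\}\le e^{Ct}.$$
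In the other direction, two applications of Jensen's inequality give
$$\log c_z\ge E_z\ell_\mu-\log\langle E_ze^\ell\rangle_i\ge-G_\mu-\log\langle e^{\sigma^2A^2/2}\rangle_i\ge-Ct.$$
Thus $|\log c_z|\le Ct$. In particular,
$$Q_ir_{i,\mu}=e_0(X_i)c_1+\{1-e_0(X_i)\}c_0$$
lies between two positive constants, so (7) follows from Lemma 1(i). By the same lemma, the probability in (6) is $e_0(X_i)c_1/Q_ir_{i,\mu}$ evaluated at $\mu=\tilde\mu$. This differs from $e_0(X_i)$ by at most $Ct$. ∎

**Corollary 1.** *Under the conditions of Lemma 2, for every $n$,*
$$E|P_nD|\le C\big(n^{-1}EP_n\tilde F^2\big)^{1/2}+C\,EP_n\tilde F^3.$$
*If $\Pi$ does not depend on the covariates and $\Pi(H)=1$, then $EP_n\tilde F^s\le C\sup_{\mu\in H}PF_\mu^s$ for every $s>0$.*

*Proof.* Apply Lemma 1(ii) conditionally on the covariates. We have $|D_i|\le C\tilde F(X_i)$. By (6) and the inequalities of Young and Jensen,
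$$|b_i|\le C\{\tilde F(X_i)^3+\langle F(X_i)^3\rangle_i\}.$$
The first claim follows from the left inequality in (7). The second follows from the right inequality, because $\Pi(\cdot\mid O_{-i})$ is then independent of $X_i$. ∎

**Theorem 3.** *Under Assumptions 5–7,*
$$\hat\theta_n-P_nB_0=O_P\big(\delta_n\varepsilon_n+\varepsilon_n^{\min(q,3)}\big)+o_P(n^{-1/2}),$$
$$\hat\theta_{n,BB}-\hat\theta_n=(P_n^w-P_n)B_0+o_P(n^{-1/2}).$$
*In particular, the duality holds with the efficient variance whenever*
$$\delta_n\varepsilon_n+\varepsilon_n^{\min(q,3)}=o(n^{-1/2}).\tag{8}$$
*The posterior mean may replace the draw if the prior is supported on $I$-valued functions and $\Pi(H_n^c\mid O_{1:n})=o_P(n^{-1/2})$.*

*Proof.* Localize to $H_n$. For the empirical norm, do so conditionally on the covariates, and use the point mass at $\mu_0$ on the event $\Pi(H_n)=0$, whose probability tends to zero. Since $\tilde F$ is bounded, either choice of norm gives
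$$EP_n\tilde F^2\le C\varepsilon_n^2,\qquad EP_n\tilde F^3\le C\varepsilon_n^{\min(q,3)}.$$

We bound the empirical means of the three terms in (5).

- The first is $O_P(n^{-1/2}\varepsilon_n+\varepsilon_n^{\min(q,3)})$ by Corollary 1.
- Given $(X_i,Z_i)_{i\le n}$ and $\hat e$, the second is an average of independent centred variables. It is therefore $O_P(n^{-1/2}\delta_n)$.
- The third is $O_P(\delta_n\varepsilon_n)$ by the Cauchy–Schwarz inequality.

The empirical second moment of (5) is $O_P(\varepsilon_n^2+\delta_n^2)$, so the variance bound (4) gives the second expansion. The duality follows as in Theorem 2.

For the mean of the localized posterior, the same bounds hold by Jensen's inequality, since $D$ is linear in $f$. That mean is uniformly within $C\,\Pi(H_n^c\mid O_{1:n})$ of the original posterior mean. ∎

Suppose that $e_0$ and $\mu_0$ have Hölder smoothness $\alpha$ and $\beta$ on $[0,1]^d$. Suppose also that, up to logarithms, $\delta_n=n^{-\alpha/(2\alpha+d)}$ and $\varepsilon_n=n^{-\beta/(2\beta+d)}$, with $q\ge3$. Then (8) holds if
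$$\alpha\beta>d^2/4\qquad\text{and}\qquad\beta>d/4.$$
The first inequality is the product-rate condition of cross-fitting. The second replaces $\beta>d/2$.

### 4.3 A Lower Bound for All Posterior Corrections

We now answer the second question of Section 3.1. For $\varepsilon,\delta\in(0,1/4]$ and $q\in[2,\infty]$, let $\mathcal C$ be the class of pairs $(P,\Pi)$ with the following properties.

1. The covariate has a density on $[0,1]$ with values in $[1/2,2]$. The outcome is binary and the likelihood is Bernoulli.
2. We have $|e_0-1/2|\le\delta$, so that $\hat e=1/2$ has error at most $\delta$.
3. The truth $\mu_0$ and $\Pi$-almost every $\mu$ take values in $[1/8,7/8]$, with $\|F_\mu\|_q\le\varepsilon$ under the law of $X$.

A *procedure* is any measurable, possibly randomized, function $T$ of the data and $J$ conditionally independent posterior draws. It sees each draw as an entire function, and it may depend on $\varepsilon,\delta,q$. It has no other access to the prior. Define
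$$r_J=n^{-1/2}+\delta\varepsilon+\min\Big\{\delta,\frac{\varepsilon^{\min(q,3)}}{\log(eJ)}\Big\}.$$

**Theorem 4.** *There are absolute constants $c,C>0$ such that, for all $n,J\ge1$ and every procedure $T$,*
$$\sup_{(P,\Pi)\in\mathcal C}\mathrm{pr}(|T-\theta_0|\ge c\,r_J)\ge2/5.$$
*Conversely, there is a procedure that uses one draw and satisfies $\sup_{\mathcal C}E|T-\theta_0|\le Cr_1$.*

The proof is in Section S.1. As an illustration, take $\delta=n^{-0.4}$ and $\varepsilon=n^{-0.15}$. Cross-fitted estimators with these errors are root-$n$ consistent. With polynomially many draws from the full-sample posterior, every procedure has worst-case error at least of order $n^{-0.45}/\log n$. The case $q=2$ shows that the threshold remains $n^{-1/4}$ when only an $L^2$ rate is known.

### 4.4 An Example with a Conventional Prior

The priors behind Theorem 4 are chosen to be unfavourable. For Algorithm 1, the threshold already appears with an ordinary prior, a fixed truth and a known propensity score.

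Let $X$ be uniform on $[0,1]$, let $\hat e=e_0=1/2$, and let $Y=Zg(X)+U$ with $U$ independent standard normal. Take the $\beta$-Hölder function
$$g(x)=\sum_{j\ge0}2^{-j\beta}\cos(2\pi2^jx),\qquad0<\beta<1.$$
Divide $[0,1]$ into $k$ equal cells, where $k\asymp n^{1/(2\beta+1)}$ is a power of two. Let $t(x)$ be the position of $x$ within its cell, standardized to have mean zero and variance one.

Under the prior, $\mu(0,\cdot)=0$ and $\mu(1,\cdot)$ is a combination of $1$ and $t$ on each cell. The coefficients are independent and uniform on $[-A,A]$, where $A>\sup|g|$. The likelihood is Gaussian with unit variance.

**Proposition 1.** *Assumption 7 holds with $q=\infty$ and $\varepsilon_n=k^{-\beta}\log n$. Moreover,*
$$\hat\theta_n-P_nB_0=-\Big\{\frac6{\pi^2(1-2^{-2-\beta})}+o_P(1)\Big\}\frac{k^{1-\beta}}n+o_P(n^{-1/2}).$$
*The coverage of equal-tailed credible intervals therefore tends to the nominal level if $\beta>1/4$, and to zero if $\beta<1/4$.*

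Here $k^{1-\beta}/n\asymp k^{-3\beta}$ is the cubic term. In this linear model it is the familiar own-observation bias of least squares (Newey and Robins, 2018; Lei and Ding, 2021). The proof is in Section S.2.

## 5 Discussion

### 5.1 Orthogonality and Feedback

Two mechanisms take the place of sample splitting in Theorem 3. The first is standard: because the propensity fit ignores the outcomes, the second term of (5) is conditionally centred for any learner.

The second concerns the outcome model. A posterior draw carries first-order information about $Y_i$, but only second-order information about $Z_i$. Orthogonality ensures that the outcome error enters the score multiplied by $Z_i-e_0(X_i)$. The product is of third order.

### 5.2 Debiasing

Up to sign, $P_nD$ is the term that Breunig et al. (2025a,b) estimate and remove. Corollary 1 shows that it is already negligible under $L^3$ contraction faster than $n^{-1/6}$.

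At slower rates, Theorem 4 limits every correction computed from the posterior sample, including leave-one-out importance weighting and targeted updates. To do better uniformly, a method needs something further, such as a fit on separate data or knowledge of the structure of the prior.

### 5.3 Future Work

We do not know whether the factor $\log(eJ)$ in Theorem 4 is needed. Our results take contraction as an input, so $L^3$ rates for tree ensembles and neural network priors would immediately give new coverage guarantees. The results do not cover outcome priors that depend on a propensity score fitted to the same sample, as in Hahn et al. (2020).

# Supplementary Material

## S.1 Proof of Theorem 4

### S.1.1 The upper bound

Take $\hat e=1/2$. Decomposition (5) and Corollary 1 give
$$E|\hat\theta_n-\theta_0|\le C(n^{-1/2}+\delta\varepsilon+\varepsilon^{\min(q,3)}).$$
If the constant $1/2$ is used in place of $\tilde\mu$, then $D$ is centred, and (5) gives the bound $C(n^{-1/2}+\delta)$. Use whichever estimator has the smaller bound.

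### S.1.2 Random cell models

For the lower bound it suffices to treat the three terms of $r_J$ separately. Throughout, $\mu(0,\cdot)=\mu_0(0,\cdot)=1/2$.

Divide $[0,1]$ into $N$ equal cells and give them i.i.d. *types* with law $\nu$. A type specifies:

- a weight $\omega\in[3/4,5/4]$, with $\int\omega\,d\nu=1$;
- a value of $e_0$;
- a value $u$ of $\mu_0(1,\cdot)$.

The density of $X$ is $\omega/\bar\omega$, where $\bar\omega$ is the average weight of the cells. We keep $n$ and $J$ fixed and let $N\to\infty$.

Relative to i.i.d. types and independent uniform covariates, the joint density of types and covariates is $\prod_i\omega(X_i)/\bar\omega^n$. Also, $\bar\omega\to1$ in probability, and the probability that two observations share a cell tends to zero. Up to $o(1)$ in total variation, the model therefore has the following description. The observations lie uniformly in $n$ distinct, uniformly chosen cells. The types of these cells are i.i.d. from $\omega\,d\nu$, and the other types are i.i.d. from $\nu$. In addition, $\theta_0\to\int\omega u\,d\nu-1/2$ in probability.

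We use the usual testing argument. Suppose that two random pairs $(P,\Pi)$ belong to $\mathcal C$ with probability tending to one, and that their limiting values of $\theta_0$ differ by $\Delta$. Suppose also that the two marginal laws of the input to $T$ are within $1/8+o(1)$ in total variation. Then the two marginal probabilities of $|T-\theta_0|\ge\Delta/3$ sum to at least $7/8-o(1)$. For large $N$, this event has probability at least $2/5$ under some member of $\mathcal C$.

### S.1.3 The terms $n^{-1/2}$ and $\delta\varepsilon$

For the first term, let $\mu_0(1,\cdot)$ equal $1/4$ and $3/4$ on the two halves of $[0,1]$. Let $e_0=1/2$, and let $\Pi$ be the point mass at $\mu_0$. Compare piecewise constant densities that give the left half probabilities $1/2$ and $1/2+c/\sqrt n$. For small $c$, the laws of the data are within $1/8$ in total variation, and the targets differ by $c/(2\sqrt n)$.

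For the second term we follow Robins et al. (2009). Let $\omega=1$, and let $\Pi$ be the point mass at the constant $1/2$. Compare $e_0=u=1/2$ with
$$e_0=1/2+s\delta,\qquad u=1/2+s\varepsilon/2-\delta\varepsilon,$$
where $s$ is a fair sign in each cell. In both models the mean of $e_0$ is $1/2$ and the mean of $e_0u$ is $1/4$. The laws of the data are therefore within $o(1)$, while $\Delta=\delta\varepsilon$.

### S.1.4 Reducing many draws to one

The next lemma uses the exponential race behind the Poisson functional representation (Li and El Gamal, 2018). It is a finite version of freezing in the random energy model (Ruelle, 1987).

**Lemma S.1.** *Let $\Lambda$ be a probability distribution on a finite set of regression functions, and let $\tau=1/\{10\log(eJ)\}$. Take standard exponential variables $\xi_\mu$, independent of each other and of the data, and define the prior*
$$\Pi(\mu)\propto\{\Lambda(\mu)/\xi_\mu\}^{1/\tau}.$$
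*Conditionally on the data, and averaging over $\xi$, there is a random function $\mu^*$ with law*
$$\Lambda^*(\mu)\propto\Lambda(\mu)\prod_iL_\mu(O_i)^\tau$$
*such that all $J$ draws from $\Pi(\cdot\mid O_{1:n})$ equal $\mu^*$ with probability at least $7/8$.*

*Proof.* The posterior weight of $\mu$ is proportional to $S_\mu^{-1/\tau}$, where $S_\mu=\xi_\mu/\Lambda^*(\mu)$. Given the data, these variables can be realized as the first arrival times of the labels in a unit-rate Poisson process $\Gamma_1<\Gamma_2<\cdots$ with i.i.d. labels from $\Lambda^*$. Let $\mu^*$ be the first label.

The posterior mass outside $\mu^*$ is at most $\sum_{j\ge2}(\Gamma_1/\Gamma_j)^{1/\tau}$. The probability that some draw differs from $\mu^*$ is therefore at most
$$E\sum_{j\ge2}\min\{1,J(\Gamma_1/\Gamma_j)^{1/\tau}\}=E\Gamma_1\int_1^\infty\min(1,Jy^{-1/\tau})\,dy=\frac{J^\tau}{1-\tau}-1.$$
Since $\tau\le1/10$, this is at most $\exp\{\tau\log(eJ)/(1-\tau)\}-1\le e^{1/9}-1<1/8$. ∎

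### S.1.5 The cubic term

We construct two cell models that a procedure cannot distinguish. In the first, treatment is randomized, and the draw is associated with treatment only because it was fitted to the data. In the second, the draw does not depend on the data, and the same association reflects confounding.

Fix a Lipschitz probability density $\psi$ on $\mathbb R$ supported in $[3/8,1/2]$. Let $0<t\le1/2$ and $0<a\le a_0$, where $a_0\le1/8$ is a sufficiently small absolute constant.

**First model.** Set $\omega=1$ and $e_0=1/2$. There are two kinds of cell.

- With probability $1-t$ the cell is *inactive*. Then $u$ is uniform on $[1/4,3/4]$, and $\lambda$ is the point mass at $u$.
- With probability $t$ the cell is *active*. Then $u$ has density $\psi$, and $\lambda$ is uniform on $\{u,u+a\}$.

Given the types, let $\Lambda$ be the product of the laws $\lambda$ over the cells, and construct $\Pi$ by Lemma S.1. The tempered posterior $\Lambda^*$ is also a product over the cells. Write $W$ for the value of $\mu^*(1,\cdot)$ on a cell.

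If the cell has no treated observation, then after averaging over its type, $W$ has density
$$g_0(v)=2(1-t)+\tfrac t2\{\psi(v)+\psi(v-a)\},\qquad v\in[1/4,3/4].$$

Now consider an active cell with one treated observation. Let $p_u$ be the Bernoulli mass function, and put $l(Y)=\log\{p_u(Y)/p_{u+a}(Y)\}$. Given $u$ and $Y$, the probability that $W=u+a$ is
$$\tfrac12-\tfrac12\tanh\{\tau l(Y)/2\}.\tag{9}$$
Its mean under $Y\sim p_u$ is $1/2-\chi(u)$, where $\chi(u)=\frac12E_u\tanh\{\tau l(Y)/2\}$.

The function $\chi/\tau$ extends smoothly to $(u,a,\tau)\in[3/8,1/2]\times[0,1/8]\times[0,1]$. We have $l(Y)=O(a)$ and $E_ul(Y)=a^2/\{2u(1-u)\}+O(a^3)$. Taylor's theorem in $a$ therefore gives
$$\frac{\chi(u)}\tau=\frac{a^2}{8u(1-u)}+O(a^3),$$
uniformly, and the remainder remains $O(a^3)$ after differentiation in $u$. For small $a_0$ it follows that
$$c\tau a^2\le\chi\le C\tau a^2,\qquad|\chi'|\le C\tau a^2.$$

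In a cell with one treated observation, $W$ thus has density
$$g_1(v)=g_0(v)+t\{(\psi\chi)(v)-(\psi\chi)(v-a)\},$$
where $\psi\chi$ is zero outside the support of $\psi$. The inactive cells ensure that $g_0,g_1\ge1$ on $[1/4,3/4]$. Since $\psi\chi$ is Lipschitz with constant $C\tau a^2$,
$$|g_1-g_0|\le C_1t\tau a^3,\qquad\int v(g_0-g_1)(v)\,dv=ta\int\psi\chi\ge ct\tau a^3.\tag{10}$$

For such a cell, let $\eta(v)=E(Y\mid W=v)$, again averaging over the type. In an inactive cell, the conditional mean of $Y$ given the type and $W$ is exactly $W$. In an active cell it is $W+O(a)$, because (9) is $1/2+O(a)$ and $|W-u|\le a$. The conditional probability that the cell is active given $W$ is at most $Ct$. Hence
$$|\eta(v)-v|\le C_2ta.\tag{11}$$
Since treatment is randomized, the limiting target is $\int\eta g_1-1/2$.

**Second model.** A type is now a value $v$ with density $g_0$, and we set
$$\omega=\frac{g_0(v)+g_1(v)}{2g_0(v)},\qquad e_0=\frac{g_1(v)}{g_0(v)+g_1(v)},\qquad u=\eta(v).$$
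The prior is the point mass at the function whose value $\mu(1,\cdot)$ on each cell is $W=v$. The limiting target is $\int\eta(g_0+g_1)/2-1/2$.

**Indistinguishability.** Under the limiting description in Section S.1.2, the cells are independent given the covariates, and both models have the following properties.

- An unoccupied cell has $W\sim g_0$.
- An occupied cell is a control with probability $1/2$. Then $W\sim g_0$, and $Y$ is an independent fair coin.
- Otherwise it is treated. Then $W\sim g_1$, and $Y$ given $W$ is Bernoulli with mean $\eta(W)$.

So the data together with the entire step function $W$ have the same law in the two models, up to $o(1)$. By Lemma S.1, the laws of the input to $T$ are within $1/8+o(1)$.

**Separation.** By (10) and (11), for small $a_0$,
$$\Delta=\frac12\int\eta(g_0-g_1)\ge ct\tau a^3-C(ta)(t\tau a^3)\ge c't\tau a^3.$$

**Choice of parameters.** If $q\ge3$, take $a=a_0\varepsilon$ and $t_0=1/2$. If $q<3$, take $a=a_0$ and $t_0=\varepsilon^q/2$. In both cases put
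$$t=\min\{t_0,\ \delta/(C_1\tau a^3)\}.$$

In the first model, the proportion of active cells is at most $2t$ with probability tending to one. On that event, every function charged by the prior has $\|F_\mu\|_q\le a(2t)^{1/q}\le\varepsilon$.

In the second model, (10) gives $|e_0-1/2|\le\delta$ and $|\omega-1|\le1/8$. For small $a_0$, (11) gives $\|F_\mu\|_\infty\le\varepsilon$ and $\eta\in[1/8,7/8]$.

Both pairs therefore belong to $\mathcal C$ with probability tending to one, and
$$\Delta\ge c\min\{\delta,\tau\varepsilon^{\min(q,3)}\}.$$
This completes the proof. ∎

### S.1.6 Arbitrary learners

The same construction gives the first row of the table in Section 1. In the first model, replace the posterior draw by a learner that returns $u$ in cells with a treated observation and samples from $\lambda$ elsewhere. Its uniform error is at most $a$.

The calculations above now hold with $\chi=1/2$ and $\eta(v)=v$. They give $|g_1-g_0|\le Cta$ and $\Delta=ta/4$. Taking $a=a_0\varepsilon$ and $t=\min\{1/2,\delta/(Ca)\}$ yields the lower bound $c\min(\delta,\varepsilon)$. The better of regression imputation and inverse probability weighting attains $n^{-1/2}+\min(\delta,\varepsilon)$.

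## S.2 Proof of Proposition 1

Let $\bar g$ be the $L^2$ projection of $g$ onto the piecewise linear functions, and put $\varrho=g-\bar g$. Then $|\varrho|\le Ck^{-\beta}$. Write $\phi_i=(1,t(X_i))^\top$ and $n_0=n/(2k)\asymp k^{2\beta}$. For cell $j$, with sums over the observations in that cell, define
$$G_j=\sum Z_i\phi_i\phi_i^\top,\qquad u_j=\sum(1-2Z_i)\phi_i,\qquad v_j=\sum Z_i\phi_i\varrho(X_i).$$
Bernstein's inequality and a union bound give $\max_j\|G_j/n_0-\mathrm{Id}\|=o_P(1)$.

First use a flat prior. On cell $j$, the coefficients of a draw differ from those of $\bar g$ by $G_j^{-1}v_j+\zeta_j$. Given the covariates and treatments, the $\zeta_j$ are independent $\mathcal N(0,2G_j^{-1})$ vectors; they combine the outcome noise and the posterior randomness. The largest coefficient error is therefore $O_P(k^{-\beta}\sqrt{\log n})$.

The coefficients of $\bar g$ are bounded by $\sup|g|<A$. Restricting the prior to $[-A,A]$ thus changes the posterior by $o_P(1)$ in total variation. This proves the contraction claim and allows us to continue with the flat prior.

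By (5),
$$n(\hat\theta_n-P_nB_0)=-\sum_i(1-2Z_i)\varrho(X_i)+\sum_ju_j^\top\zeta_j+\sum_ju_j^\top G_j^{-1}v_j.$$
The vectors $u_j$ and $v_j$ are sums of independent centred terms, with $E|u_j|^2\le Cn_0$ and $E|v_j|^2\le Cn_0k^{-2\beta}$. The first two sums on the right are $O_P(\sqrt n\,k^{-\beta})$ and $O_P(\sqrt k)$, so both are $o_P(\sqrt n)$. Replacing $G_j^{-1}$ by $\mathrm{Id}/n_0$ in the third changes it by $o_P(k^{1-\beta})$.

Expand $n_0^{-1}\sum_ju_j^\top v_j$ as a double sum over observations. The off-diagonal part is a degenerate $U$-statistic with variance $O(k^{1-2\beta})$, and hence is $o_P(\sqrt n)$. The diagonal part is
$$-n_0^{-1}\sum_iZ_i\{1+t(X_i)^2\}\varrho(X_i)=-k\int_0^1(t^2-1)g\,dx+o_P(k^{1-\beta}).$$
Here we used $\int\varrho=0$ and the orthogonality of $t^2-1$ to the piecewise linear functions.

Finally, $t(x)^2-1=12\pi^{-2}\sum_{l\ge1}l^{-2}\cos(2\pi lkx)$. Since $k$ is a power of two,
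$$\int_0^1(t^2-1)g\,dx=\frac6{\pi^2}\sum_{j\ge0}4^{-j}(2^jk)^{-\beta}=\frac{6k^{-\beta}}{\pi^2(1-2^{-2-\beta})}.$$
This proves the expansion. The coverage statements follow from the second expansion in Theorem 3, because $k^{1-\beta}/\sqrt n$ tends to zero for $\beta>1/4$ and to infinity for $\beta<1/4$. ∎
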